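# The smallest perturbation that restores stable low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation analyses of nuclear norm minimization ask how much error a good measurement operator can tolerate. We ask how large a perturbation is needed to make an arbitrary operator good, without adding measurements. Consider $m$ measurements of $n\times n$ matrices of rank $r$, with $rn\ll m\ll n^2$. We prove that the worst-case relative size of the required perturbation, in operator norm, is $\sin\theta$ with $\tan\theta=(1+o(1))\,n^{3/2}r^{1/2}/m$. Above this threshold, a Gaussian perturbation and a rescaling give every operator the Frobenius-robust rank null space property, with the best possible constant $\rho$. Below it, there is an operator for which every perturbation fails on most matrices of rank $r$. We also determine the answer up to absolute constants in every rank-restricted norm of order at least $r$.

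**Key words.** Low-rank matrix recovery; perturbation of the measurement operator; null space property; smoothed analysis; sharp threshold.

## 1 Introduction

Quantum tomography, system identification and collaborative filtering all call for recovering a low-rank matrix $X\in\mathbb R^{n_1\times n_2}$ from linear measurements

$$\mathcal A(X)=\big[\langle A^{(1)},X\rangle,\dots,\langle A^{(m)},X\rangle\big]^\top. \tag{1.1}$$

Herman and Strohmer [1] introduced the completely perturbed model for vectors, and Huang, Wang, Zhang and Wang [2] carried it over to matrices. In this model $\mathcal A$ is replaced by $\hat{\mathcal A}=\mathcal A+\mathcal E$, and one solves the nuclear norm minimization (NNM) problem

$$\min_Z\|Z\|_*\quad\text{s.t.}\quad\|\hat{\mathcal A}(Z)-\hat y\|_2\le\xi. \tag{1.2}$$

Write $X_{[r]}$ for a best rank-$r$ approximation of $X$, and put $X_{[r]^c}=X-X_{[r]}$.

**Definition 1.1** ([3]). *An operator $\mathcal A$ has the Frobenius-robust rank null space property (FRNSP) of order $r$, with constants $0<\rho<1$ and $\tau>0$, if for all $X$*

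$$\|X_{[r]}\|_F\le\frac{\rho}{\sqrt r}\|X_{[r]^c}\|_*+\tau\|\mathcal A(X)\|_2. \tag{1.3}$$

If $\hat{\mathcal A}$ has this property and $X$ is feasible for (1.2), then by [3] every solution $X^*$ satisfies

$$\|X-X^*\|_F\le\frac{2(1+\rho)^2}{1-\rho}\frac{\|X_{[r]^c}\|_*}{\sqrt r}+\frac{2\tau(3+\rho)}{1-\rho}\,\xi. \tag{1.4}$$

In particular, when $\xi=0$, each matrix of rank at most $r$ is the unique solution for its own data.

Most earlier work starts from a good operator. The papers [1, 2] bound the perturbations that preserve a restricted isometry condition, such as the condition $\delta_{2r}<1/\sqrt2$ of Cai and Zhang [4]. The papers [5, 6] relate the robustness of sparse recovery to the distance from the operators that fail.

Lemma 3.7 of [2] points the other way: it asserts that a perturbation lowers both FRNSP constants. This cannot hold for every perturbation. If $\mathcal A$ is the vectorization map and $\mathcal E=-\epsilon\mathcal A$, the best $\tau$ rises from $1$ to $1/(1-\epsilon)$. The lemma does, however, suggest a question.

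*How large a relative perturbation is needed to give an arbitrary operator the FRNSP?*

We keep $m$ fixed and allow $\mathcal E$ to be designed with full knowledge of $\mathcal A$. One may think of a sensor that is modified before it takes the measurements $\hat y=\hat{\mathcal A}(X)+z$.

The closest work is the smoothed analysis of Aigner-Horev, Hefetz and Trushkin [7], preceded for constant matrices by [8]. They prove that a fixed matrix plus a random, possibly heavy-tailed, matrix has the robust null space property for sparse vectors. Their conditions are sufficient ones with unspecified constants, and our upper bounds are matrix counterparts of theirs. To our knowledge, neither the optimal size of the perturbation nor a lower bound valid for all perturbations has been obtained before.

This paper makes three contributions. First, we find the exact asymptotic threshold in operator norm. For square matrices, a perturbation of fixed relative size $\epsilon<1$ can repair every operator only when $m$ is at least of order $n^{3/2}r^{1/2}$, although good operators exist with $m=O(nr)$. Secondly, we treat the rank-restricted norms of [2]. There $m$ of order $nr/\epsilon^2$ is necessary and sufficient. Finally, we prove a smoothed FRNSP theorem for each individual operator, with a sharp leading constant.

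Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2 Notations and the main results

Throughout, $r\le n_1\le n_2$ and

$$N=n_1n_2,\qquad d=rn_2,\qquad \nu=\sqrt{n_1}+\sqrt{n_2}.$$

The spectral norm of a matrix is $\|\cdot\|$, and $C,C_0$ are absolute constants. As in [2], let

$$\|\mathcal A\|_{op}^{(s)}=\max\{\|\mathcal A(X)\|_2:\ \|X\|_F=1,\ \operatorname{rank}X\le s\},\qquad \|\mathcal A\|_{op}=\|\mathcal A\|_{op}^{(n_1)}.$$

We define the *repair radius* by

$$R_s=\sup_{\mathcal A\ne0}\ \inf\left\{\frac{\|\mathcal E\|_{op}^{(s)}}{\|\mathcal A\|_{op}^{(s)}}:\ \mathcal A+\mathcal E\text{ has the FRNSP of order }r\right\}, \tag{2.5}$$

where any constants $\rho<1$ and $\tau>0$ are allowed. We write $R_{op}=R_{n_1}$. The radii $R_{op}$, $R_r$ and $R_{2r}$ correspond to the three perturbation levels $\epsilon_{\mathcal A}$, $\epsilon_{\mathcal A}^{(r)}$ and $\epsilon_{\mathcal A}^{(2r)}$ of [2].

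The vector $g\in\mathbb R^m$, the matrix $H\in\mathbb R^{n_1\times n_2}$ and the operator $\mathcal G:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ have independent $N(0,1)$ entries. We put

$$w(\mathcal A)=\mathbb E\|\mathcal A^*g\|=\mathbb E\Big\|\sum_i g_iA^{(i)}\Big\|.$$

Asymptotic statements refer to sequences of dimensions, and all $o(1)$ terms are uniform over the operators involved.

**Theorem 2.1.** *Suppose that $d=o(m)$ and $m=o(N)$. Fix $\lambda>0$ and define $\theta\in(0,\pi/2)$ by*

$$\tan\theta=\lambda\,\frac{n_2\sqrt{rn_1}}{m}. \tag{2.6}$$

*(a) Let $\lambda>1$. There is $\kappa=1-o(1)$ such that, for every $\mathcal A$ with $\|\mathcal A\|_{op}=1$, the operator*

$$\hat{\mathcal A}=\cos^2\theta\,\Big(\mathcal A+\frac{\kappa\tan\theta}{\sqrt N}\,\mathcal G\Big)$$

*satisfies the following with probability $1-o(1)$. It obeys $\|\hat{\mathcal A}-\mathcal A\|_{op}\le\sin\theta$, and it has the FRNSP of order $r$ with*

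$$\hat\rho=\frac1\lambda+o(1),\qquad\hat\tau=(1+o(1))\frac{\sqrt{N/m}}{\sin\theta\cos\theta}.$$

*(b) Let $\mathcal A_0$ read the first $m$ entries of a matrix, row by row. Let $\hat{\mathcal A}=\mathcal A_0+\mathcal E$ for any fixed $\mathcal E$ with $\|\mathcal E\|_{op}\le\sin\theta$. Then any FRNSP constant of $\hat{\mathcal A}$ satisfies $\hat\rho\ge1/\lambda-o(1)$.*

*Moreover, let $\lambda<1$ and $X=UV^\top$, where $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$ are independent standard Gaussian matrices. With probability $1-o(1)$, the matrix $X$ does not solve (1.2) with $\hat y=\hat{\mathcal A}(X)$ and $\xi=0$.*

*Consequently,*

$$\frac{R_{op}}{\sqrt{1-R_{op}^2}}=(1+o(1))\,\frac{n_2\sqrt{rn_1}}{m}. \tag{2.7}$$

**Remark 2.2.** The transition is all-or-nothing. Above it, one perturbation recovers all matrices of rank $r$. Below it, no perturbation of $\mathcal A_0$ recovers even a fixed positive fraction of them. In the worst case, designing the perturbation gains nothing over Gaussian noise, either in the threshold or in $\hat\rho$.

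When $\theta\to0$, the value of $\hat\tau$ is optimal too. Indeed, the squared Hilbert–Schmidt norm of $\mathcal E$ is at most $m\sin^2\theta$. Testing (1.3) on the $N-m$ unread matrix units therefore gives $\hat\tau\ge\sqrt{(N-m)/m}/\sin\theta$.

**Remark 2.3.** Let $n_1=n_2=n$ and $r=o(n)$, and fix $\epsilon\in(0,1)$. By (2.7), the number of measurements at which relative perturbations of size $\epsilon$ begin to repair every operator is

$$m=(1+o(1))\,\frac{\sqrt{1-\epsilon^2}}{\epsilon}\,n^{3/2}r^{1/2}.$$

For rank minimization, an arbitrarily small perturbation suffices once $m\ge4nr-4r^2$, because almost every operator is then injective on matrices of rank at most $r$ [9]. The gap is thus caused by the relaxation. The exponent $3/2$ also occurs in distribution-free matrix completion [10], where it likewise comes from unevenly sampled rows and columns.

The next two theorems cover the rank-restricted norms.

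**Theorem 2.4.** *Let $r\le s\le n_1$ and $C_0d\le m<N$. Put $\Theta_s=\sqrt{d(m+sn_2)}/m$. Then*

$$\tfrac17\min\{1,\Theta_s\}\le R_s\le\min\{1,36\,\Theta_s\}. \tag{2.8}$$

**Theorem 2.5.** *Suppose that $s\ge\max\{r,2\}$, $sn_2=o(m)$ and $m=o(N)$. Then*

$$\frac{1-o(1)}{1+\sqrt{r/s}}\ \nu\sqrt{\frac rm}\ \le\ R_s\ \le\ (1+o(1))\,\nu\sqrt{\frac rm}. \tag{2.9}$$

*In particular, $R_s=(1+o(1))\,\nu\sqrt{r/m}$ if also $r=o(s)$.*

**Remark 2.6.** These theorems separate the two hypotheses used in [2]. When $m\gg d$, every operator is within relative distance $O(\sqrt{d/m})$ of the FRNSP in the norm $\|\cdot\|_{op}^{(2r)}$. In contrast, suppose $m<N$ and $\|\mathcal E\|_{op}^{(2r)}\le\epsilon$. Then $\mathcal A_0+\mathcal E$ maps some matrix units to length at least $1-\epsilon$ and others to length at most $\epsilon$. No multiple of it has $\delta_{2r}<1/\sqrt2$ unless $\epsilon>1/(2+\sqrt2)$. A similar observation for random perturbations appears in [7].

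All of our upper bounds come from the following result.

**Theorem 2.7.** *Let $\mathcal A$ be any operator, let $\sigma>0$, and suppose that*

$$\eta:=12\left[\frac dm\log\Big(18+\frac{18\|\mathcal A\|_{op}^{(r)}}{\sigma\sqrt d}\Big)\right]^{1/2}<1.$$

*With probability at least $1-4e^{-n_2}$, every $X$ satisfies*

$$\|X\|_F\le\frac{\hat\rho}{\sqrt r}\|X_{[r]^c}\|_*+\hat\tau\|(\mathcal A+\sigma\mathcal G)(X)\|_2,$$

*where*

$$\hat\rho=\frac1{1-\eta}\left(\frac{w(\mathcal A)\sqrt r}{\sigma m}+4\sqrt{\frac dm}\right),\qquad\hat\tau=\frac1{(1-\eta)\,\sigma\sqrt m}. \tag{2.10}$$

**Remark 2.8.** By Theorem 2.1(b), the coefficient $1$ of $w(\mathcal A)\sqrt r/(\sigma m)$ cannot be lowered.

Particular operators can be much easier to repair than $\mathcal A_0$. Let $\mathcal A$ read $m\ge Cnr\log n$ entries of an $n\times n$ matrix, with at most $2m/n$ in each row and column. Then $w(\mathcal A)=O(\sqrt{m/n})$ by [11], so $\sigma$ of order $\sqrt{r/(mn)}$ suffices. Moving each measurement matrix $e_ie_j^\top$ by $O(\sqrt{nr/m})$ in Frobenius norm thus gives stable recovery of all matrices of rank $r$, with no incoherence assumption.

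## 3 The proof of main results

We use the following standard Gaussian facts [12]:

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2L^2)}$.
- For an $a\times b$ standard Gaussian matrix with $a\ge b$, the extreme singular values have means in $[\sqrt a-\sqrt b,\sqrt a+\sqrt b]$.
- The Sudakov–Fernique comparison inequality.

The first lemma collects the other results that we quote.

**Lemma 3.1.** *(a) (Gordon [13], in the form of [14].) Let $S\subset\mathbb R^a$ and $S'\subset\mathbb R^b$ be compact, and let $\psi$ be continuous on $S\times S'$. Let $\Gamma\in\mathbb R^{b\times a}$, $h\in\mathbb R^a$ and $h'\in\mathbb R^b$ be independent and standard Gaussian. For every $c$,*

$$\begin{aligned}&\mathbb P\Big(\min_{x\in S}\max_{y\in S'}\big[\langle y,\Gamma x\rangle+\psi(x,y)\big]<c\Big)\\&\qquad\le2\,\mathbb P\Big(\min_{x\in S}\max_{y\in S'}\big[\|x\|_2\langle h',y\rangle+\|y\|_2\langle h,x\rangle+\psi(x,y)\big]\le c\Big).\end{aligned}$$

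*(b) (Kwapień [15].) A convex function of a Gaussian vector is at most its mean with probability at least $1/2$.*

*(c) (Candès and Plan [16].) For $0<\delta\le1$, the matrices of rank at most $r$ and Frobenius norm $1$ contain a $\delta$-net of size at most $(9/\delta)^{(n_1+n_2+1)r}$.*

*(d) (Bandeira, Boedihardjo and van Handel [17].) Let $Y$ be an $n_1\times n_2$ matrix with centered, jointly Gaussian entries, where $n_2\ge2$. Put $a^2=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$, and let $b^2$ be the norm of the covariance matrix of its entries. Then*

$$\mathbb E\|Y\|\le2a+C\sqrt{ab}\,(\log n_2)^{3/4}.$$

**Lemma 3.2.** *For every operator $\mathcal A$ and $1\le s\le k\le n_1$,*

$$\|\mathcal A\|_{op}^{(k)}\le\sqrt{k/s}\,\|\mathcal A\|_{op}^{(s)},\qquad w(\mathcal A)\le\nu\|\mathcal A\|_{op}^{(2)}.$$

*Moreover, $\|\mathcal G\|_{op}^{(s)}\le\sqrt m+\nu\sqrt s+t$ with probability at least $1-e^{-t^2/2}$.*

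**Proof of Lemma 3.2.** Let $X$ have rank at most $k$, and let $X_I$ keep a uniformly random set of $s$ of the $k$ terms in its singular value decomposition. Then $X=(k/s)\,\mathbb EX_I$ and $\mathbb E\|X_I\|_F\le\sqrt{s/k}\,\|X\|_F$. This proves the first inequality.

Two rank-one matrices differ by a matrix of rank at most two. Applying Sudakov–Fernique to $\langle g,\mathcal A(uv^\top)\rangle$ over unit vectors $u,v$ therefore gives $w(\mathcal A)\le\|\mathcal A\|_{op}^{(2)}\,\mathbb E\|H\|$, which proves the second.

Finally, compare $\langle u,\mathcal G(X)\rangle$ with $\langle g,u\rangle+\langle H,X\rangle$ over unit $u$ and unit $X$ of rank at most $s$. This gives $\mathbb E\|\mathcal G\|_{op}^{(s)}\le\sqrt m+\sqrt s\,\mathbb E\|H\|$, and concentration finishes the proof. □

For square matrices, the bound on $w(\mathcal A)$ in Lemma 3.2 would lose a factor of two in Theorem 2.1. The next lemma removes this loss. It shows that an operator with $m=o(N)$ behaves no worse than one that reads whole rows.

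**Lemma 3.3.** *If $\|\mathcal A\|_{op}\le1$ and $m\ge n_2\ge2$, then $w(\mathcal A)\le\sqrt{n_2}+Cm^{1/4}$.*

**Proof of Lemma 3.3.** The Gaussian matrix $Y=\mathcal A^*g$ has covariance at most the identity, and $\mathbb E\|Y\|_F^2\le m$. Hence $H$ has the law of $Y$ plus an independent centered matrix. By Jensen's inequality, $\mathbb EF(Y)\le\mathbb EF(H)$ for every seminorm $F$.

Let $P$ and $Q$ be the spectral projections of $\mathbb EYY^\top$ and $\mathbb EY^\top Y$ for the eigenvalues larger than $\sqrt m$. Both matrices have trace at most $m$, so $P$ and $Q$ have rank at most $\sqrt m$. Write

$$Y=PYQ+(PYQ^\perp+P^\perp YQ)+P^\perp YQ^\perp.$$

By comparison with $H$, the first term has expected norm at most $2m^{1/4}$.

The two summands of the middle term have orthogonal row spaces and orthogonal column spaces. By comparison with $H$, its expected norm is at most

$$\mathbb E\max\{\|PHQ^\perp\|,\|P^\perp HQ\|\}\le\sqrt{n_2}+m^{1/4}+2.$$

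Here we used that each of the two norms has mean at most $\sqrt{n_2}+m^{1/4}$ and variance at most $1$.

For the last term, Lemma 3.1(d) applies with $a\le m^{1/4}$ and $b\le1$. It gives the bound $2m^{1/4}+Cm^{1/8}(\log n_2)^{3/4}$, which is $O(m^{1/4})$ because $n_2\le m$. □

The following lemma is the main step towards Theorem 2.7. It says that cancelling a Gaussian vector has a cost, and that the leading $r$ singular values of $X$ do almost nothing to reduce it.

**Lemma 3.4.** *Let $\mathcal B$ be an operator with $m\ge9$ measurements. Put $L=\|\mathcal B\|_{op}^{(r)}$, $\mu=w(\mathcal B)/\sqrt m$ and $\Lambda=\log(18+18L/\sqrt d)$. With probability at least $1-e^{-d}$, every $X$ with $\|X\|_F=1$ satisfies*

$$\|g+\mathcal B(X)\|_2+\mu\|X_{[r]^c}\|_*\ge\sqrt m-8-\sqrt{10d\Lambda}-\sqrt{2d}. \tag{3.11}$$

**Proof of Lemma 3.4.** Define the $1$-Lipschitz seminorm

$$f(v)=\max\{\langle u,v\rangle:\ \|u\|_2\le1,\ \|\mathcal B^*u\|\le\mu\}.$$

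For admissible $u$ we have

$$\langle u,g+\mathcal B(X_{[r]})\rangle=\langle u,g+\mathcal B(X)\rangle-\langle\mathcal B^*u,X_{[r]^c}\rangle.$$

So the left side of (3.11) is at least $f(g+\mathcal B(X_{[r]}))$.

We first bound the mean of $f(g)$. Since $\mathbb E\|g\|_2\ge\sqrt m-1$, Lemma 3.1(b) shows that

$$\|\mathcal B^*g\|\le w(\mathcal B)\quad\text{and}\quad\|g\|_2\ge\sqrt m-3$$

hold together with probability at least $1/2-e^{-2}>e^{-2}$. On this event the vector $u=g/\max\{\|g\|_2,\sqrt m\}$ is admissible, and it gives $f(g)\ge\sqrt m-6$. Since $\mathbb P(f(g)\ge\mathbb Ef(g)+2)\le e^{-2}$, we obtain $\mathbb Ef(g)\ge\sqrt m-8$.

A shift cannot lower this mean. Indeed, $2f(g)\le f(g+v)+f(g-v)$, and the two terms on the right have the same law. Therefore, for every fixed $v$,

$$\mathbb P\big(f(g+v)<\sqrt m-8-t\big)\le e^{-t^2/2}. \tag{3.12}$$

Put $\delta=(1+L/\sqrt d)^{-1}$. Multiply a $(\delta/2)$-net from Lemma 3.1(c) by the numbers $j\delta/2$ with $1\le j\le2/\delta$. The result is a $\delta$-net of $\{Z:\operatorname{rank}Z\le r,\ \|Z\|_F\le1\}$, contained in that set, of size at most $(18/\delta)^{4d}=e^{4d\Lambda}$.

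Apply (3.12) with $t=\sqrt{10d\Lambda}$ to $v=\mathcal B(Z)$ for all $Z$ in the net. The total failure probability is at most $e^{-d\Lambda}\le e^{-d}$. By Lemma 3.2, replacing $X_{[r]}$ by its nearest net point changes $f(g+\mathcal B(X_{[r]}))$ by at most $\sqrt2L\delta\le\sqrt{2d}$. □

**Lemma 3.5.** *Let $X=UV^\top$ be as in Theorem 2.1, and suppose $n_2=o(m)$. Let $\mathcal S$ be a linear map of rank at most $m$ with $\|\mathcal S\|_{op}\le1$. Then $\|\mathcal S(X)\|_F\le(1+o(1))\sqrt{rm}$ with probability $1-o(1)$.*

**Proof of Lemma 3.5.** Put $h(U)=(\mathbb E_V\|\mathcal S(UV^\top)\|_F^2)^{1/2}$. This is a seminorm with $h(U)\le\sqrt{n_2}\|U\|_F$, so its variance is at most $n_2$. The entries of $X$ are uncorrelated with variance $r$, so $\mathbb Eh(U)^2\le rm$.

Given $U$, the function $V\mapsto\|\mathcal S(UV^\top)\|_F$ has mean at most $h(U)$ and variance at most $\|U\|^2$. Also $\mathbb E\|U\|^2\le5n_2$. Since $n_2=o(rm)$, two applications of Chebyshev's inequality prove the claim. □

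We now prove the theorems, beginning with the one on which the others rely.

**Proof of Theorem 2.7.** Let $\mathcal B=\mathcal A/\sigma$ and take $\mu,\Lambda$ from Lemma 3.4. Then $\eta\sqrt m=12\sqrt{d\Lambda}$, and $\eta<1$ implies $m\ge9$. Put $\beta=\mu+4\sqrt{n_2}$.

Apply Lemma 3.1(a) on the unit spheres of $\mathbb R^{n_1\times n_2}$ and $\mathbb R^m$, with $\psi(X,u)=\langle u,\mathcal B(X)\rangle+\beta\|X_{[r]^c}\|_*$. The two min-max values are

$$\Phi=\min_{\|X\|_F=1}\big[\|(\mathcal B+\mathcal G)(X)\|_2+\beta\|X_{[r]^c}\|_*\big],$$

$$\phi=\min_{\|X\|_F=1}\big[\|g+\mathcal B(X)\|_2+\langle H,X\rangle+\beta\|X_{[r]^c}\|_*\big].$$

With probability at least $1-e^{-2n_2}$ we have $\|H\|\le4\sqrt{n_2}$. In that case, for $\|X\|_F=1$,

$$\langle H,X\rangle\ge-4\sqrt{n_2}\big(\sqrt r+\|X_{[r]^c}\|_*\big).$$

Combine this with Lemma 3.4 and $\sqrt\Lambda\ge1.7$. With probability at least $1-2e^{-n_2}$,

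$$\phi\ge\sqrt m-8-\sqrt{10d\Lambda}-(4+\sqrt2)\sqrt d>\sqrt m-12\sqrt{d\Lambda}=(1-\eta)\sqrt m.$$

Hence $\Phi\ge(1-\eta)\sqrt m$ with probability at least $1-4e^{-n_2}$. Multiplying by $\sigma$ and using homogeneity, we get for all $X$

$$(1-\eta)\sigma\sqrt m\,\|X\|_F\le\|(\mathcal A+\sigma\mathcal G)(X)\|_2+\Big(\frac{w(\mathcal A)}{\sqrt m}+4\sigma\sqrt{n_2}\Big)\|X_{[r]^c}\|_*.$$

This is (2.10). □

**Proof of Theorem 2.1.** Put $\gamma=\sqrt{m/N}$. The hypotheses give

$$\gamma\to0,\qquad\gamma\tan\theta=\lambda\sqrt{d/m}\to0,\qquad r=o(n_1). \tag{3.13}$$

(a) Choose

$$\kappa=\frac{\sqrt{1-6\gamma\tan\theta}}{1+2\gamma},\qquad\sigma=\frac{\kappa\tan\theta}{\sqrt N}=\frac{\kappa\lambda\sqrt d}{m}.$$

Then $\|\mathcal A\|_{op}^{(r)}/(\sigma\sqrt d)=O(m/d)$, so $\eta\to0$ in Theorem 2.7. Since $m=o(n_2^2)$, Lemma 3.3 gives $w(\mathcal A)\le(1+o(1))\sqrt{n_2}$. Thus $\mathcal A+\sigma\mathcal G$ has the FRNSP with $\hat\rho=1/\lambda+o(1)$ and $\hat\tau=(1+o(1))/(\sigma\sqrt m)$. Multiplying the operator by $\cos^2\theta$ gives the stated constants.

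It remains to bound the norm of

$$\mathcal E=\hat{\mathcal A}-\mathcal A=-\sin^2\theta\,\mathcal A+\frac{\kappa\sin\theta\cos\theta}{\sqrt N}\,\mathcal G.$$

The range of $\mathcal A^*$ has dimension at most $m$. Hence, with probability at least $1-2e^{-m/2}$, we have $\|\mathcal G\mathcal A^*\|\le3\sqrt m$ and $\|\mathcal G\|_{op}\le(1+2\gamma)\sqrt N$. Expanding $\mathcal E\mathcal E^*$ then gives

$$\|\mathcal E\|_{op}^2\le\sin^4\theta+\sin^2\theta\cos^2\theta\,\big[6\kappa\gamma\tan\theta+\kappa^2(1+2\gamma)^2\big]\le\sin^2\theta.$$

(b) Let $\mathcal V$ be the space of matrices supported on the entries read by $\mathcal A_0$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Every matrix in $\mathcal V$ has rank at most $k=\lceil m/n_2\rceil=(1+o(1))m/n_2$.

The map $\mathcal A_0$ is an isometry of $\mathcal V$ onto $\mathbb R^m$, and $\|\mathcal E\|_{op}<1$. So $\hat{\mathcal A}$ is invertible on $\mathcal V$. Define a linear map $\mathcal T$ with values in $\mathcal V$ by

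$$\hat{\mathcal A}(\mathcal T(X))=\hat{\mathcal A}(X-\Pi X).$$

Put $Y=\Pi X+\mathcal T(X)$ and $W=X-Y$. Then $\hat{\mathcal A}(W)=0$, and so

$$\|\mathcal T(X)\|_F=\|\mathcal A_0(W)\|_2=\|\mathcal E(W)\|_2\le\sin\theta\,\big(\|X\|_F^2+\|\mathcal T(X)\|_F^2\big)^{1/2}.$$

It follows that $\|\mathcal T\|_{op}\le\tan\theta$.

Now take $X=UV^\top$. The estimates below hold with probability $1-o(1)$. Since $r=o(n_1)$,

$$\|X\|_*\ge r\,\sigma_{\min}(U)\,\sigma_{\min}(V)\ge(1-o(1))\,r\sqrt N. \tag{3.14}$$

Lemma 3.5 applies to both $\Pi$ and $\mathcal T/\tan\theta$. The matrix $\Pi X$ consists of full rows of $X$ and at most one partial row, so its rank is at most $r+1$. Using (2.6) and (3.13), we obtain

$$\|Y\|_*\le(1+o(1))\big(\sqrt{r+1}+\sqrt k\tan\theta\big)\sqrt{rm}=(\lambda+o(1))\,r\sqrt N, \tag{3.15}$$

$$\sqrt r\,\|Y\|_F\le(1+o(1))(1+\tan\theta)\,r\sqrt m=o(r\sqrt N). \tag{3.16}$$

If $\lambda<1$, then $Y$ has the same measurements as $X$ and, by (3.14) and (3.15), a smaller nuclear norm. So $X$ does not solve (1.2).

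For any $\lambda$, we have $\|W_{[r]^c}\|_*\le\|Y\|_*$ because $X$ has rank $r$. Since $Z\mapsto\|Z_{[r]}\|_F$ is a norm, we also have

$$\sqrt r\,\|W_{[r]}\|_F\ge\sqrt r\,\|X\|_F-\sqrt r\,\|Y\|_F\ge\|X\|_*-\sqrt r\,\|Y\|_F.$$

Substituting the null vector $W$ into (1.3) and using (3.14)–(3.16) gives $\hat\rho\ge1/\lambda-o(1)$.

Thus, for all sufficiently large dimensions, $R_{op}\le\sin\theta$ for each fixed $\lambda>1$ and $R_{op}\ge\sin\theta$ for each fixed $\lambda<1$. This proves (2.7). □

**Proof of Theorem 2.4.** *Upper bound.* Normalize $\|\mathcal A\|_{op}^{(s)}=1$. Lemma 3.2 gives $w(\mathcal A)\le\sqrt2\,\nu\le3\sqrt{n_2}$. Take $\sigma=12\sqrt d/m$. If $C_0$ is large enough, then

$$4\sqrt{d/m}\le\eta\le12\sqrt{(d/m)\log(18+2m/d)}\le1/4,$$

so $\hat\rho\le2/3$ in (2.10). Lemma 3.2 with $t=\sqrt m$ gives

$$\|\sigma\mathcal G\|_{op}^{(s)}\le\sigma\big(2\sqrt m+2\sqrt{sn_2}\big)\le36\,\Theta_s.$$

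The hypothesis forces $n_2>C_0$, so the two events hold together with positive probability.

Theorem 2.7 applied to the zero operator shows that some $\mathcal G$ has the FRNSP. Taking $\mathcal E=-\mathcal A+\sigma\mathcal G$ and letting $\sigma\to0$ gives $R_s\le1$.

*Lower bound.* Put $k=\lfloor m/n_2\rfloor+1$. Then $r\le k\le n_1$ and $k/2\le m/n_2<k$, so $\Theta_s\le2\sqrt{r(k+s)}/k$.

Let $J$ be the diagonal matrix with ones in its first $r$ diagonal positions and zeros elsewhere. Choose an $m$-dimensional space $\mathcal V$ of matrices that are supported on the first $k$ rows and orthogonal to $J$. Let $\mathcal A$ map $\mathcal V$ isometrically onto $\mathbb R^m$ and vanish on $\mathcal V^\perp$. Then $\|\mathcal A\|_{op}^{(s)}\le1$.

Suppose that $\epsilon:=\|\mathcal E\|_{op}^{(s)}\le\frac17\min\{1,\Theta_s\}$. We claim that $\|\mathcal E\|_{op}^{(k)}\le1/2$, and that some partial isometry $X\in\mathcal V^\perp$ of rank $r$ satisfies

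$$\|\mathcal E(X)\|_2\le\frac{r}{2\sqrt k}. \tag{3.17}$$

If $s<2k$, then $\epsilon\le\frac12\sqrt{r/k}$. Lemma 3.2 gives $\|\mathcal E\|_{op}^{(k)}\le\epsilon\sqrt{\max\{1,k/s\}}\le1/2$, and $X=J$ satisfies (3.17).

If $s\ge2k$, then $\|\mathcal E\|_{op}^{(k)}\le\epsilon\le1/7$ and $\epsilon^2\le6rs/(49k^2)$. Let $q=\min\{s,n_1-k\}$, so that $q\ge s/2\ge r$. On matrices supported on rows $k+1,\dots,k+q$, the operator $\mathcal E$ has norm at most $\epsilon$. Its squared Hilbert–Schmidt norm there is therefore at most $m\epsilon^2$. A uniformly random partial isometry of rank $r$ on these rows is isotropic, so

$$\mathbb E\|\mathcal E(X)\|_2^2\le\frac{rm\epsilon^2}{qn_2}\le\frac{2rk\epsilon^2}{s}\le\frac{r^2}{4k}.$$

This proves the claim.

Now $\|\hat{\mathcal A}(Y)\|_2\ge\frac12\|Y\|_F$ on $\mathcal V$, so there is $Y\in\mathcal V$ with $\hat{\mathcal A}(Y)=\hat{\mathcal A}(X)=\mathcal E(X)$. By (3.17),

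$$\|Y\|_*\le\sqrt k\,\|Y\|_F\le2\sqrt k\,\|\mathcal E(X)\|_2\le r=\|X\|_*.$$

Since $Y\ne X$, the matrix $X$ is not the unique minimizer for its data. By (1.4), the FRNSP fails. □

**Proof of Theorem 2.5.** *Upper bound.* Normalize $\|\mathcal A\|_{op}^{(s)}=1$. Since $s\ge2$, Lemma 3.2 gives $w(\mathcal A)\le\nu$. Fix $\lambda>1$ and take $\sigma=\lambda\nu\sqrt r/m$. Theorem 2.7 then applies with $\eta\to0$ and $\hat\rho\le1/\lambda+o(1)$. Lemma 3.2 with $t=m^{1/4}$ gives

$$\|\sigma\mathcal G\|_{op}^{(s)}\le(1+o(1))\,\lambda\nu\sqrt{r/m}.$$

Letting $\lambda\downarrow1$ proves the upper bound.

*Lower bound.* We use a form of the quotient property of Gaussian operators [16, 18] that has a sharp constant and survives perturbation. Let $\mathcal A(X)$ be $\mathcal G$ applied to $X$ after its first $r$ rows are set to zero. Then $\mathcal A(J)=0$, and $\|\mathcal A\|_{op}^{(s)}\le(1+o(1))\sqrt m$ with probability $1-o(1)$.

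Put $\ell=\lceil\sqrt{mn_1/n_2}\rceil$. For large dimensions $\ell\ge s$, and we have $\ell=o(n_1)$ and $m/\ell=o(n_2)$. Let $K$ consist of the matrices that vanish on the first $r$ rows and have exactly $\ell$ nonzero singular values, all equal to $1/\ell$. Every $Y\in K$ has $\|Y\|_*=1$ and $\|Y\|_F=\ell^{-1/2}$.

Apply Lemma 3.1(a) to $\min_{\|u\|_2=1}\max_{Y\in K}\langle u,\mathcal A(Y)\rangle$. The comparison value is

$$\frac1\ell\sum_{i\le\ell}\sigma_i(H')-\frac{\|g\|_2}{\sqrt\ell}, \tag{3.18}$$

where $H'$ is an $(n_1-r)\times n_2$ standard Gaussian matrix. The second term is $o(\nu)$ in probability.

We also have $\sigma_\ell(H')\ge(1-o(1))\nu$ in probability. To see this, pass to a subsequence along which $n_1/n_2$ converges. If the limit is zero, use the lower bound on the smallest singular value. If it is positive, the Marchenko–Pastur law [19] puts a positive fraction of the singular values above $(1-c)\nu$ for each fixed $c>0$, while $\ell=o(n_1)$.

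We may therefore fix a realization of $\mathcal A$ and a number $a=(1-o(1))\nu$ such that $\|\mathcal A\|_{op}^{(s)}\le(1+o(1))\sqrt m$ and

$$\max_{Y\in K}\langle u,\mathcal A(Y)\rangle\ge a\quad\text{for all unit }u.$$

Let $\mathcal E$ be any perturbation with

$$\epsilon:=\|\mathcal E\|_{op}^{(s)}\le\frac{a\sqrt r}{1+\sqrt{r/s}}.$$

By Lemma 3.2, $\|\mathcal E(Y)\|_2\le\epsilon/\sqrt s$ for $Y\in K$. So the convex hull of $\hat{\mathcal A}(K)$ contains the Euclidean ball of radius $a-\epsilon/\sqrt s\ge\epsilon/\sqrt r$. This ball contains $\hat{\mathcal A}(J)/r=\mathcal E(J)/r$.

Hence some $Y\in r\operatorname{conv}K$ has $\hat{\mathcal A}(Y)=\hat{\mathcal A}(J)$. It satisfies $\|Y\|_*\le r=\|J\|_*$, and $Y\ne J$ because $Y$ vanishes on the first $r$ rows. The FRNSP therefore fails. Dividing the bound on $\epsilon$ by $\|\mathcal A\|_{op}^{(s)}$ gives the lower bound in (2.9). □

## 4 Conclusion

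We have determined how far a measurement operator can be from the operators for which NNM is stable. In operator norm, the answer is the sharp threshold (2.7): reading whole rows is asymptotically the worst design, and Gaussian noise with a rescaling is an optimal repair. In the rank-restricted norms of order $s\ge r$, the radius has order $\min\{1,\sqrt{d(m+sn_2)}/m\}$, and its leading constant is determined when $r\ll s\ll m/n_2\ll n_1$.

Some leading constants remain open. For $s\ge2$ comparable to $r$, Theorem 2.5 leaves a factor of at most two. When $m$ is proportional to $n_1n_2$, we have determined only the order of the radius.
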